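\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rque}{Remark}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sQ}{\mathsf{Q}}

\begin{document}

\title{The optimal gain from Fisher information\\ in Klartag's improved Lichnerowicz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade and Fathi improved Klartag's bound on the Poincar\'e constant of a uniformly log-concave measure when the Fisher information is finite. We ask for the best dimension-free bound in terms of the covariance, the curvature and the Fisher information. We determine the worst-case gap between the Poincar\'e constant and the largest variance up to absolute factors, and to leading order when it is small. In particular, a log-concave measure with covariance at most $I$ and Fisher information matrix at most $(1+b)I$ has Poincar\'e constant at most $1+\sqrt b+o(\sqrt b)$ as $b\to0$, uniformly in the dimension. Examples show that the term $\sqrt b$ is optimal. The proof uses results from the recent solution of the KLS conjecture by Balasubramanian and Kasiviswanathan.
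\end{abstract}

\section{Introduction and main results}

Let $\mu=e^{-V}dx$ be a probability measure on $\R^d$ with covariance matrix $A$. Its Poincar\'e constant $C_P=C_P(\mu)$ is the best constant in
$$\Var_\mu(f)\le C_P\int|\nabla f|^2d\mu .$$
For $t\ge0$, we call $\mu$ $t$-log-concave if $V-t|x|^2/2$ is convex. Linear functions show that $C_P\ge\|A\|_{op}$, and the Lichnerowicz bound gives $C_P\le1/t$; see \cite{BGL14}. Klartag \cite{Kla23} proved that the geometric mean of these two quantities is still an upper bound.

\begin{thm}[Klartag]
If $\mu$ is $t$-log-concave with $t>0$, then $C_P\le\sqrt{\|A\|_{op}/t}$.
\end{thm}

Courtade and Fathi \cite{CF24} showed that equality forces a Gaussian factor. Their quantitative version involves a third quantity, the Fisher information matrix
$$J=\int\nabla V\otimes\nabla V\,d\mu ,$$
which we regard as infinite unless $e^{-V/2}\in W^{1,2}(\R^d)$. If $\|A\|_{op}=1$ and $J\le\beta^2I$, they divide Klartag's bound by $1+c(1\wedge W^4)/(1+\beta)^2$, where $W$ is the $W_1$ distance from $\mu$ to a measure with a Gaussian factor. The improved bound is still of order $t^{-1/2}$, whatever the value of $\beta$.

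We want to know how much can be gained from $\beta$. The Cram\'er--Rao inequality $J\ge A^{-1}$ forces $\beta\ge1$. For $0\le t<1<\beta<\infty$, set
$$\Phi(t,\beta)=\sup\big\{C_P(\mu)-1:\ d\ge1,\ \mu\text{ is $t$-log-concave on }\R^d,\ A\le I,\ J\le\beta^2I\big\}.$$
The normalization $A\le I$ costs nothing, since one can always dilate $\mu$. Throughout, we write
$$b=\beta^2-1,\qquad \kappa=\frac{\beta^2-1}{\beta^2-t}\in(0,1).$$
Our first result consists of an inequality and an example.

\begin{thm}[Explicit bounds]\label{thm_expl}
Let $0\le t<1<\beta<\infty$.

(i) If $t>0$, every $t$-log-concave measure with $A\le I$ and $J\le\beta^2I$ satisfies
$$tC_P(C_P-1)\le\kappa(1-tC_P).$$

(ii) We have $\Phi(t,\beta)\ge\varphi$, where $\varphi=\varphi(t,\beta)$ is the positive root of
\begin{equation}\label{phi}
\varphi^2+t(1+\varphi)\varphi=\kappa\big(1-t(1+\varphi)\big).
\end{equation}
In particular, $\Phi(0,\beta)\ge\sqrt{1-\beta^{-2}}$.
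\end{thm}

Part (i) becomes Klartag's inequality as $\beta\to\infty$. The two parts differ only by the term $\varphi^2$, which matters when $t\lesssim\sqrt\kappa$. At $t=0$, part (i) says nothing.

For small $t$, the best available bound comes from the Kannan--Lov\'asz--Simonovits (KLS) conjecture, recently proved in \cite{BKL26,SZ26,BK26}; see also \cite{Mil26}. For instance, \cite{BK26} gives $\Phi\le24$. These results do not show that $\Phi(0,\beta)\to0$ as $\beta\to1$. Our main result does, and identifies the example above as extremal to leading order.

\begin{thm}[Near equality in the Cram\'er--Rao inequality]\label{thm_CR}
There are absolute constants $b_0,C>0$ such that, for $0<b\le b_0$ and $0\le t<1$,
$$\Phi(t,\beta)\le\frac{\sqrt{\bar t^{\,2}+4b}-\bar t}{2}+Cb^{2/3}\sqrt{\log(1/b)},\qquad \bar t=\frac t{1+t}.$$
In particular, every log-concave measure with $A\le I$ and $J\le(1+b)I$ has $C_P\le1+\sqrt b+Cb^{2/3}\sqrt{\log(1/b)}$.
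\end{thm}

Together, these statements describe $\Phi$ over the whole range of parameters.

\begin{thm}[Optimality]\label{thm_opt}
There is an absolute constant $C$ such that, for all $0\le t<1<\beta<\infty$,
$$\frac13\,\frac{\kappa(1-t)}{t+\sqrt\kappa}\le\Phi(t,\beta)\le C\,\frac{\kappa(1-t)}{t+\sqrt\kappa}.$$
Moreover, $\Phi(t,\beta)/\varphi(t,\beta)\to1$ uniformly as $\min(\beta-1,1-t)\to0$.
\end{thm}

Thus, as $b\to0$ with $t\le1/2$, the gap is of order $b/t$ for $t\ge\sqrt b$, and of order $\sqrt b$ for smaller $t$. Taking $t=0$ and rescaling, every log-concave measure satisfies
$$C_P\le\|A\|_{op}\Big(1+C\sqrt{1-\big(\|A\|_{op}\|J\|_{op}\big)^{-1}}\Big),$$
and the square root cannot be improved.

\begin{rque}
A finite bound on $\Phi(0,\beta)$ for a single $\beta>1$ already implies the KLS conjecture. Indeed, if $X$ is isotropic and log-concave and $G$ is an independent standard Gaussian, then $\sqrt\epsilon X+\sqrt{1-\epsilon}\,G$ has $J\le(1-\epsilon)^{-1}I$, and its Poincar\'e constant is at least $\epsilon C_P(X)$ by \cite{KP23}. We do not determine $\Phi$ exactly at fixed parameters. As $\beta\to\infty$, this would include finding the optimal KLS constant, which is at least $5$ by an example of Bizeul reported in \cite{Mil26}.
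\end{rque}

The rest of the paper proves these three theorems.

\section{Proofs}

We write $\E$ for integration against the measure under consideration, $|\cdot|$ for the Euclidean norm of a tensor, and $\|\cdot\|_2$ for the $L^2$ norm. Constants $c,C$ are absolute unless stated otherwise. We often use Bessel's inequality in the form $|\Cov(g,Y)|^2\le\|\Cov(Y)\|_{op}\Var(g)$.

A measure is \emph{regular} if $V$ is smooth, its derivatives grow at most polynomially, and $aI\le\nabla^2V\le a^{-1}I$ for some $a>0$. This class is stable under Gaussian convolution. It suffices to prove our upper bounds for centered regular measures. Indeed, convolve with a small Gaussian, which does not increase $J$, and then multiply the density by $e^{-\epsilon|x|^2/2}$ with $\epsilon$ much smaller. This changes the admissible parameters arbitrarily little, and Poincar\'e inequalities pass to the limit. See \cite[Section 2]{BKL26} for the standard facts on regular measures.

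For a regular measure, the generator $\cL=\Delta-\nabla V\cdot\nabla$ has discrete spectrum. If the measure is $t$-log-concave, Bochner's formula gives
\begin{equation}\label{bochner}
\|\cL g\|_2^2\ge\|\nabla^2g\|_2^2+t\|\nabla g\|_2^2 .
\end{equation}
Integration by parts gives $\E[g\nabla V]=\E\nabla g$ and $J=\E\nabla^2V$. We set
$$\zeta=x-\nabla V,\qquad Z=\nabla\zeta=I-\nabla^2V,\qquad\text{so that}\quad\Cov(\zeta)=A+J-2I .$$

\subsection{Proof of Theorem \ref{thm_expl}}

For (i), we follow Klartag's proof and add a free parameter to each of its two steps. For (ii), we couple one coordinate to the norm of many others. This is in the spirit of the suspension construction of \cite{BKL26}.

\begin{proof}[Proof of (i)]
Let $\lambda=1/C_P$. We may assume $t\le\lambda\le1$. Take $f$ with $-\cL f=\lambda f$ and $\|f\|_2=1$, and write $\E\nabla f=me$ with $m\ge0$ and $|e|=1$. Then $\E[f\partial_eV]=m$ and $\E[f\langle x,e\rangle]=m/\lambda$.

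Apply \eqref{bochner} to $f-r\langle x,e\rangle$, and the Poincar\'e inequality to $\nabla f$:
$$\lambda^2-2r\lambda m+r^2\beta^2\ge\lambda(\lambda-m^2)+t(\lambda-2rm+r^2).$$
The choice $r=m(\lambda-t)/(\beta^2-t)$ gives
$$m^2\Big(t+\frac{(\lambda-t)(\beta^2-\lambda)}{\beta^2-t}\Big)\ge t\lambda .$$
Next, for $r\ge0$ the function $\langle x+r\zeta,e\rangle$ has variance at most $1+r^2b$. Its covariance with $f$ is $m(1+r(1-\lambda))/\lambda$. Cauchy--Schwarz with $r=(1-\lambda)/b$ gives
$$m^2\Big(1+\frac{(1-\lambda)^2}b\Big)\le\lambda^2 .$$
Eliminating $m$, we obtain
$$\frac{\lambda(\lambda-t)(\beta^2-\lambda)}{\beta^2-t}\ge t(1-\lambda)+\frac{t(1-\lambda)^2}b=\frac{t(1-\lambda)(\beta^2-\lambda)}b .$$
Hence $t(1-\lambda)\le\kappa\lambda(\lambda-t)$, which is the claim.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $K=(1+t)b/(1-t)$ and $\sigma=\sqrt{(\beta^2-t)/K}$. Let $\psi_n$ be the convex function with $\psi_n(0)=0$ whose derivative is $u\mapsto Ku$, truncated at $\pm(1-t)\sqrt n$. For $(x_0,y)\in\R\times\R^n$, put $r=|y|-\sqrt n$ and, up to a normalizing constant,
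$$V_n(x_0,y)=\frac t2\big(x_0^2+|y|^2\big)+(1-t)\sqrt n\,|y|+\psi_n(r-\sigma x_0).$$
The sum of the last two terms is convex in $(x_0,|y|)$ and nondecreasing in $|y|$. So the measure is $t$-log-concave.

The density of $(x_0,r)$ is proportional to the log-concave function
$$(1+r/\sqrt n)_+^{\,n-1}\exp\Big(-\sqrt n\,r-\frac t2(x_0^2+r^2)-\psi_n(r-\sigma x_0)\Big).$$
As $n\to\infty$, this converges pointwise to the Gaussian function with precision matrix
$$\Omega=\begin{pmatrix}\beta^2&-K\sigma\\-K\sigma&1+t+K\end{pmatrix}.$$
By log-concavity, all moments converge as well. Since $K/(1+t+K)=\kappa$, we have $\Var(x_0)\to(\beta^2-\kappa(\beta^2-t))^{-1}=1$.

By symmetry, $A$ and $J$ are block diagonal, and scalar on $\R^n$. On that block their eigenvalues are $\E|y|^2/n$ and $\E(\sqrt n+tr+\psi_n')^2/n$, and both tend to $1$. Also $J_{00}=\E\partial_0^2V_n\le\beta^2$. Thus $\|A\|_{op}\to1$ and $\limsup\|J\|_{op}\le\beta^2$.

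The gradients of $x_0$ and $r$ are orthonormal. Testing linear combinations of these two functions gives $\liminf C_P\ge\|\Omega^{-1}\|_{op}$. The characteristic equation of $\Omega$ can be rewritten as
$$(1-\lambda)(1+t-\lambda)=\kappa\lambda(\lambda-t),$$
and by \eqref{phi} it is solved by $\lambda=1/(1+\varphi)$. So $\liminf C_P\ge1+\varphi$.

To meet the constraints exactly, perform the construction with $t'>t$ and $\beta'<\beta$, and dilate by a factor tending to $1$. Then let $(t',\beta')\to(t,\beta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_CR}}

Bochner's formula transfers near-extremality in the Poincar\'e inequality from a function to its derivatives, and the Fisher information bounds the loss at each step by $O(\sqrt b)$. The main work is to show that this iteration decays geometrically. We first prove the decay when the curvature is much larger than $b$, and then remove that assumption by stochastic localization.

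The operator framework is that of \cite{BK26}. The idea of alternating between polynomial estimates and curvature bounds comes from Song and Zhang \cite{SZ26}. The additional ingredients are Lemmas \ref{lem_sym}, \ref{lem_curved} and \ref{lem_noise}, which make the rate of decay smaller than $1$.

\subsubsection{Appell polynomials and repeated integration}

For a symmetric $k$-tensor $M$, the Appell polynomial $P_M$ is defined by $\nabla^kP_M=M$ and $\E\nabla^jP_M=0$ for $j<k$. Every polynomial satisfies
\begin{equation}\label{taylor}
P=\sum_{j\ge0}P_{\E\nabla^jP}.
\end{equation}
Let $c_k=\sup\|P_M\|_2/|M|$. Write $\E_h$ for the average after tilting by $e^{h\cdot x}$, and set $\cT_kg=\frac1{k!}\nabla_h^k\E_hg|_{h=0}$. Then $\langle\cT_kg,M\rangle=\E[gP_M]$, so $c_k$ is the norm of $\cT_k$ on $L^2$. The generating function $e^{h\cdot x}/\E e^{h\cdot x}$ is multiplicative under independent sums. Hence, for independent $X$ and $Y$,
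\begin{equation}\label{sum}
c_k(X)\le c_k(X+Y)\le\sum_{j=0}^kc_j(X)c_{k-j}(Y).
\end{equation}
A Gaussian with covariance at most $I$ has $c_k\le1/\sqrt{k!}$.

Now fix an isotropic regular measure. Let $\cG_j$ be the space of centered, square-integrable, symmetric $j$-tensor fields whose distributional gradient is also symmetric. On $\bigoplus_{j\ge0}\cG_j$, let $\sT$ vanish on $\cG_0$ and send a field in $\cG_{j+1}$ to its centered primitive in $\cG_j$. Let $\sL$ be the isometry sending a constant symmetric $(j+1)$-tensor to its centered primitive in $\cG_j$. Set $\sR=\sT\sT^*+\sL\sL^*$. On $\cG_0$, this operator equals $(-\cL)^{-1}$.

\begin{prop}[{\cite[Theorem 1.1, Section 1.2 and (1.5)]{BK26}}]\label{prop_BK}
For an isotropic regular $a$-log-concave measure,
$$C_P\le25,\qquad\|\sT^{k-1}\sL\|_{op}=c_k,\qquad\sT^*\sT\le\sR(1+a\sR)^{-1}.$$
\end{prop}

In particular, $\|\sT\|_{op}^2\le C_P\le25$ and $c_k\le5^k$. Given a field $v$, we write
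\begin{equation}\label{chain}
v_j=(\sT^*)^jv,\qquad\alpha_j=\|v_j\|_2^2,\qquad p_j=|\sL^*v_j|^2 .
\end{equation}
If $v\in\cG_0$, then $p_j=|\cT_{j+1}v|^2$. The next lemma is a variant of the final argument of \cite{BK26}.

\begin{lem}\label{lem_chain}
Consider an isotropic regular $a$-log-concave measure, with $a>0$.

(i) If $m\ge1$, $0<\rho\le1$ and $c_{m+1}^2\le\frac12a\rho^{2m+4}$, then $\|\sT^k\|_{op}\le(5/\rho)^m\rho^k$ for all $k$.

(ii) If $c_k\le K\theta^k$ for all $k$, and $\theta<\rho<1$, then $\|\sT^k\|_{op}\le C(K,\theta,\rho)\rho^k$ for all $k$.
\end{lem}

\begin{proof}
Let $\|v\|_2=1$ and $q_j=\alpha_j/\alpha_{j-1}\le25$. Since $\alpha_j=\langle\sT v_j,v_{j-1}\rangle$, we have $q_j\le\|\sT v_j\|_2^2/\alpha_j$. Also $\langle\sR v_j,v_j\rangle=\alpha_{j+1}+p_j$. Proposition \ref{prop_BK} and Jensen's inequality therefore give
$$q_{j+1}\ge q_j+aq_j^2-p_j/\alpha_j .$$
Call $j\ge1$ a record if $\alpha_j\rho^{-2j}>\alpha_i\rho^{-2i}$ for all $i<j$. At a record, $q_j>\rho^2$. If there is no record $j\ge m$, then $\alpha_k\le(5/\rho)^{2m}\rho^{2k}$ for all $k$. So it suffices to exclude late records.

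(i) At a record $j\ge m$, we have $p_j\le c_{m+1}^2\alpha_{j-m}\le\frac12a\rho^4\alpha_j$. So $q_{j+1}\ge q_j+\frac12a\rho^4$, and $j+1$ is again a record. Then $q_j\to\infty$, a contradiction.

(ii) Fix $\rho'\in(\theta,\rho)$, and choose $m$ with $\sum_{i\ge m}K^2(\theta/\rho')^{2i}\le\rho^2-\rho'^2$. Suppose that $j\ge m$ is a record. Since $p_i\le K^2\theta^{2i}$, induction on $i\ge j$ gives $\alpha_i\ge\rho'^{2i}$ and $q_i\ge\rho'^2+(i-j)a\rho'^4$. This is again a contradiction.
\end{proof}

\subsubsection{Decay under a curvature assumption}

For $X\sim\mu$ and $0<s\le1/2$, let $\mu_s$ be the law of $Y=\sqrt{1-s}\,X+\sqrt s\,G$, with $G$ an independent standard Gaussian. Write $f_s(Y)=\E[f(X)\mid Y]$. Then
\begin{equation}\label{tiltsmooth}
\cT_kf_s=(1-s)^{k/2}\cT_kf,\qquad c_k(\mu)\le(1-s)^{-k/2}c_k(\mu_s).
\end{equation}

\begin{lem}\label{lem_smooth}
Let $\mu$ be isotropic and regular, with $J\le(1+b)I$. Then $\mu_s$ satisfies
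$$\nabla^2V\le s^{-1}I,\qquad\Cov(\zeta)\le bI,\qquad\E Z^2\le bs^{-1}I .$$
Moreover, $\|\nabla f_s\|_2^2\le(1+2s)\|\nabla f\|_2^2$ and $0\le\|f\|_2^2-\|f_s\|_2^2\le2s\|\nabla f\|_2^2$.
\end{lem}

\begin{proof}
The Hessian bound holds for any convolution with a Gaussian of variance $s$. Given $Y$, the law of $X$ is $\frac{1-s}s$-log-concave, and $\nabla f_s=\frac{\sqrt{1-s}}s\Cov(f,X\mid Y)$. Hence
$$|\nabla f_s|^2\le s^{-1}\Var(f\mid Y)\le(1-s)^{-1}\E\big[|\nabla f|^2\mid Y\big].$$
This proves the claims about $f_s$. The field $\zeta$ of $\mu_s$ equals $\sqrt{1-s}\,\E[\zeta_\mu(X)\mid Y]$, and $\Cov(\zeta_\mu)=J-I\le bI$. This bounds $\Cov(\zeta)$. Taking $f=\langle\zeta_\mu,e\rangle$ in the first inequality above bounds $\E Z^2$.
\end{proof}

The next lemma says that a curl-free field which is nearly an eigenfunction, with eigenvalue below $3/2$, has almost no quadratic part. The constant $C_1$ does not depend on $s$.

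\begin{lem}\label{lem_sym}
In the setting of Lemma \ref{lem_smooth}, assume $b\le s^2$ and work under $\mu_s$. Let $u\in\cG_1\cap W^{1,2}$ and $\lambda\in[\frac1{25},\frac32]$. Put $w=(-\cL)^{-1}u$ and $\delta=\|\nabla(u-\lambda w)\|_2$. Then, for an absolute constant $C_1\ge1$,
$$|\E[\nabla u\otimes x]|^2+|\E[\nabla w\otimes x]|^2\le C_1\big(\delta^2+bs^{-2}\|u\|_2^2\big).$$
\end{lem}

\begin{proof}
Put $\epsilon=\delta+\sqrt b\,s^{-1}\|u\|_2$, and let $O(\epsilon)$ denote a tensor of norm at most $C\epsilon$. Define
$$S_{lij}=\E[x_j\partial_iu_l],\qquad S'_{lij}=\E[x_j\partial_iw_l],\qquad U_{lij}=\E[u_lZ_{ij}].$$
By Bessel's inequality, $|S-\lambda S'|\le\delta$.

We compute $\E[u_lx_ix_j]$ in two ways. First use $u=-\cL w$. Then substitute $x=\nabla V+\zeta$ twice and integrate by parts. This gives
$$S'_{lij}+S'_{lji}=S_{lij}+U_{lij}+\E[\zeta_i\partial_ju_l]+\E[u_l\zeta_i\zeta_j].$$
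The third tensor on the right has norm at most $\sqrt b\,\|\nabla u\|_2\le\sqrt b\,(\delta+8\|u\|_2)$. For the fourth, the Poincar\'e inequality and $\|Z\|_{op}\le1/s$ give $\Var\langle M\zeta,\zeta\rangle\le100bs^{-2}|M|^2$ for every matrix $M$. So both tensors are $O(\epsilon)$.

The left side and $U$ are symmetric in $(i,j)$. Hence so is $S$, up to $O(\epsilon)$, and therefore
$$U=(2/\lambda-1)S+O(\epsilon).$$
On the other hand, $S$ is exactly symmetric in $(l,i)$, because $u$ is curl-free. For independent $X,X'\sim\mu_s$,
$$\sum_{l,i,j}U_{lij}U_{ilj}=\E\big\langle Z(X)u(X'),Z(X')u(X)\big\rangle\le\E|Z(X)u(X')|^2\le bs^{-1}\|u\|_2^2 .$$
Since $2/\lambda-1\ge1/3$, it follows that $|S|^2\le C\epsilon|S|+C\epsilon^2$. Thus $S$ and $S'$ are $O(\epsilon)$.
\end{proof}

\begin{lem}\label{lem_curved}
There are absolute constants $C_0$ and $\theta_0<1$ with the following property. If $\mu$ is isotropic, regular and $a$-log-concave, with $J\le(1+b)I$ and $C_0b\le a\le1$, then $c_k\le C_0\theta_0^k$ for all $k$.
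\end{lem}

\begin{proof}
Put $\gamma=1/(3C_1)$, and fix an absolute constant $s\le1/2$ with $(1-s)(1+\gamma/8)>1$. We work under $\mu_s$, which is also $a$-log-concave. For $C_0$ large, $b\le s^2$ and $b\le1/8$.

For $u\in\cG_1\cap W^{1,2}$, set $m=\E[u\otimes x]$ and
$$F_\lambda(u)=\|\nabla u\|_2^2-\lambda\|u\|_2^2+\gamma|m|^2 .$$
Let $\lambda\ge1/25$ be the largest number for which $F_\lambda\ge0$ on this space. We claim that $\lambda>1+\gamma/4$.

Suppose not. Define $w$ and $\delta$ as in Lemma \ref{lem_sym}. Then $\E\nabla w=m$. The rows of $u'=\nabla w-m$ belong to $\cG_1\cap W^{1,2}$, so $F_\lambda(u')\ge0$, where we sum over rows. Apply \eqref{bochner} to $w-mx$, and use $\E[u\otimes\nabla V]=m-\E[u\otimes\zeta]$:
$$\|\nabla u'\|_2^2+a\|u'\|_2^2\le\|u-m\nabla V\|_2^2\le\|u\|_2^2-|m|^2+2\sqrt b\,|m|\,\|u\|_2+b|m|^2 .$$
Expanding the definition of $\delta$ gives
$$\delta^2=\|\nabla u\|_2^2-2\lambda\|u\|_2^2+\lambda^2\big(\|u'\|_2^2+|m|^2\big).$$
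Combining these two relations, and using $|m|\le\|u\|_2$, we get
\begin{align*}
0\le\lambda F_\lambda(u')\le{}&F_\lambda(u)-\delta^2-\Big(\frac{3\gamma}4-\lambda(\lambda-1)\Big)|m|^2-\lambda a\|u'\|_2^2\\
&+\lambda\gamma\,|\E[\nabla w\otimes x]|^2+Cb\|u\|_2^2 .
\end{align*}
Here $\lambda(\lambda-1)\le\gamma/2$ and $\lambda\gamma C_1\le1/2$. By Lemma \ref{lem_sym},
$$F_\lambda(u)\ge\frac{\delta^2}2+\frac\gamma4|m|^2+\frac a{25}\|u'\|_2^2-Cb\|u\|_2^2 .$$
The Poincar\'e inequality gives $\|u\|_2\le5\delta+8\|\nabla w\|_2$, and $\|\nabla w\|_2^2=\|u'\|_2^2+|m|^2$. Hence $F_\lambda(u)\ge(ca-Cb)\|u\|_2^2$. For $C_0$ large, this contradicts the maximality of $\lambda$. The claim follows.

If in addition $\E\nabla u=0$, then $|m|=|\E[u\otimes\zeta]|\le\sqrt b\,\|u\|_2$, and so
$$(1+\gamma/8)\|u\|_2^2\le\|\nabla u\|_2^2 .$$
For an Appell polynomial $P$ of degree $k$, this applies to the rows of $\nabla^jP$ when $1\le j\le k-2$. Using the Poincar\'e inequality for the remaining steps, we find $c_k(\mu_s)\le C(1+\gamma/8)^{-k/2}$. We conclude by \eqref{tiltsmooth}.
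\end{proof}

\subsubsection{Removing the curvature assumption}

Stochastic localization creates curvature, but it also creates a few directions in which the measure is far from Gaussian. We compensate by giving those directions a large weight. Fix $\Lambda\ge1$ and a small $\eta\in(0,1]$. In this part, constants may depend on $\Lambda$ but not on $\eta$.

For a regular measure $\nu$ with $\nabla^2V\le2\Lambda I$, define
$$B=B(\nu)=A+\eta^{-1}\Cov(\zeta),\qquad|M|_B=|(B^{1/2})^{\otimes k}M|\quad\text{for a $k$-tensor }M.$$
Since $A^{-1}\le J\le2\Lambda I$, we have $\Cov(\zeta)\ge(A-I)^2A^{-1}$. It follows that
\begin{equation}\label{Bfacts}
B\ge\tfrac12I,\qquad A-J^{-1}\le\Cov(\zeta)\le\eta B,\qquad A^{-1}-A\le C\sqrt\eta\,B .
\end{equation}
The second estimate uses $J+J^{-1}\ge2I$. The third uses $A^{-1}-A\le\eta^{1/2}A^{-1}+\eta^{-1/2}(A-I)^2A^{-1}$.

The next lemma controls the fluctuations of $B$. It resembles the level-one inequality for rare events. What matters is that the second exponent is smaller than $1$: this lets us localize long enough to apply Lemma \ref{lem_curved}.

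\begin{lem}\label{lem_noise}
Let $\nu$ be centered and regular, with $\nabla^2V\le2\Lambda I$. Set $\xi=A^{-1/2}x$ and
$$N_i=B^{-1/2}\,\E\big[(xx^T+\eta^{-1}\zeta\zeta^T)\xi_i\big]B^{-1/2}.$$
Then $\|\sum_iN_i^2\|_{op}\le C\eta^{-1}$ and $\|\sum_iN_i\otimes N_i\|_{op}\le C\eta^{-3/4}$.
\end{lem}

\begin{proof}
We use the operator Cauchy--Schwarz inequality
\begin{equation}\label{CS}
\Big\|\sum_iX_i\otimes Y_i\Big\|_{op}^2\le\Big\|\sum_iX_iX_i^T\Big\|_{op}\Big\|\sum_iY_i^TY_i\Big\|_{op},
\end{equation}
in which the roles of $X_i$ and $Y_i$ may be exchanged. The term $xx^T$ contributes symmetric matrices whose squares sum to at most $CI$, because $A\le B$ and $c_2(\xi)\le25$. Put $z=B^{-1/2}\zeta$, so that $\Cov(z)\le\eta I$, and $G_i=\E[zz^T\xi_i]$. By \eqref{CS}, it suffices to prove
\begin{equation}\label{goal}
\Big\|\sum_iG_i^2\Big\|_{op}\le C\eta,\qquad\Big\|\sum_iG_i\otimes G_i\Big\|_{op}\le C\eta^{5/4}.
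\end{equation}

Let the subscript $h$ now denote tilting by $e^{h\cdot\xi}$. We first show that
\begin{equation}\label{cumul}
\big|\nabla_h^p\Cov_h(g,z)|_{h=0}\big|\le C\|g\|_2,\qquad p=1,2 .
\end{equation}
We have $\Cov_h(g,x)=A^{1/2}\nabla_h\E_hg$, so the contribution of $x$ is controlled by $c_{p+1}(\xi)$. Next, $\Cov_h(g,\nabla V)=\E_h\nabla g$. Pairing its $p$-th derivative with a unit tensor gives
$$\E[\nabla g\cdot F]=\E\big[g\,(\nabla V\cdot F-\dv F)\big],$$
where the components of $F$ are Appell polynomials of degree $p$ in $\xi$. Since $A^{-1}\le2\Lambda I$, we have $\|F\|_2+\|\nabla F\|_2\le C$. The identity
$$\E(\nabla V\cdot F-\dv F)^2=\E\tr\big((\nabla F)^2\big)+\E\langle\nabla^2V\,F,F\rangle$$
and the bound $B\ge I/2$ complete the proof of \eqref{cumul}.

Taking $p=1$ and $g=\langle z,e\rangle$ gives the first bound in \eqref{goal}. For the second, let $Y=z\otimes\xi-\E[z\otimes\xi]$, with covariance matrix $\sK$. Let $\sQ_{ki,lj}$ be the joint cumulant of $z_k,\xi_i,z_l,\xi_j$. Then
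$$\sK_{ki,lj}=\sQ_{ki,lj}+\E[z_kz_l]\delta_{ij}+\E[z_k\xi_j]\,\E[z_l\xi_i],$$
so $\|\sK-\sQ\|_{op}\le2\eta$. Moreover, \eqref{cumul} with $p=2$ gives $\sum_i|\sQ(e\otimes e_i)|^2\le C\eta$ for every unit vector $e$.

Let $\Pi$ be the spectral projection of $\sQ$ onto the eigenvalues of modulus greater than $\sqrt\eta$. Then
$$(1-\Pi)\sK(1-\Pi)\le3\sqrt\eta,\qquad\Pi\sK\Pi\le3\eta^{-1/2}\sQ^2 .$$
Split $G_i=G_i'+G_i''$, where $(G_i')_{kl}=\E[z_k((1-\Pi)Y)_{li}]$ and $(G_i'')_{kl}=\E[z_k(\Pi Y)_{li}]$. For a unit vector $e$, Bessel's inequality gives
\begin{align*}
\sum_i|G_i'^Te|^2&\le3\sqrt\eta\,\Var\langle z,e\rangle\le3\eta^{3/2},\\
\sum_i|G_i''e|^2&\le\eta\sum_i\big\langle\Pi\sK\Pi(e\otimes e_i),e\otimes e_i\big\rangle\le C\eta^{3/2}.
\end{align*}
By \eqref{CS}, both $\sum G_i'\otimes G_i$ and $\sum G_i''\otimes G_i$ have norm at most $C\eta^{3/4}\eta^{1/2}$.
\end{proof}

Put $\theta=(1+\theta_0)/2$ and, for $k\ge1$, $\theta_k=\theta\exp(-k^{-1/4})$. This sequence is increasing and at least $1/6$. Fix an absolute constant $K\ge1$ such that
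$$\omega_k:=K\theta_k^k\ge12C_0\theta_0^k\qquad\text{for all }k\ge1 .$$

\begin{prop}\label{prop_loc}
For every $\Lambda\ge1$ there is $\eta>0$ such that every regular measure $\nu$ with $\nabla^2V\le\Lambda I$ satisfies
\begin{equation}\label{induc}
\|P_M\|_2\le\omega_k|M|_{B(\nu)}
\end{equation}
for all $k\ge1$ and all symmetric $k$-tensors $M$.
\end{prop}

\begin{proof}
Set $\tau_k=\eta^{4/5}k^{-3}$ and $\Lambda_k=\Lambda\exp(\sum_{l>k}\tau_l)$. For $\eta$ small, $\Lambda_0\le2\Lambda$. We prove \eqref{induc} by strong induction on $k$, for all regular $\nu$ with $\nabla^2V\le\Lambda_kI$. Every smallness condition on $\eta$ below is independent of $k$ and of the dimension. Write $\tau=\tau_k$.

\emph{Step 1: localization.} Let $(\nu_r)_{0\le r\le\tau}$ be Eldan's localization \cite{Eld13} of $\nu$, driven by a Brownian motion $W$. We write $\mathbf E$ for the expectation over $W$. If $a_r$ and $A_r$ are the mean and covariance of $\nu_r$, and $\xi_r=A_r^{-1/2}(x-a_r)$, then
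$$d\int g\,d\nu_r=\Cov_{\nu_r}(g,\xi_r)\cdot dW_r,\qquad\nabla^2V_r=\nabla^2V+Q_r,\qquad Q_r=\int_0^rA_u^{-1}du .$$
Since $A_r^{-1}\le J_r\le\Lambda_kI+Q_r$, Gronwall's lemma gives $\nabla^2V_r\le\Lambda_ke^\tau I=\Lambda_{k-1}I$. So the induction hypothesis applies to every $\nu_r$ in degrees below $k$. The matrices $A_r$, $A_r^{-1}$ and $J_r$ are deterministically bounded, and the local martingales below are true martingales.

Define
$$D_r=B(\nu_r)+\frac1{k\tau}\int_0^rA_u\,du .$$
Operator convexity of the inverse gives $Q_\tau\ge\tau^2(\int_0^\tau A_udu)^{-1}\ge(\tau/k)D_\tau^{-1}$.

The drifts of $A_r$ and $J_r$ are $-A_r$ and $A_r^{-1}$. By \eqref{Bfacts}, the drift of $D_r$ is thus at most $(C\eta^{-1/2}+(k\tau)^{-1})D_r$. A tilt changes $\zeta$ only by a constant. Hence the martingale part of $dD_r$ is $\sum_iB^{1/2}N_iB^{1/2}dW^i$, where $B$ and $N_i$ are as in Lemma \ref{lem_noise} for the centered version of $\nu_r$. As $B\le D_r$, we may write it as $\sum_iD_r^{1/2}\tilde N_iD_r^{1/2}dW^i$, where the $\tilde N_i$ satisfy the same two bounds.

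By It\^o's formula, for $j\le k$ and $\eta$ small, the drift of $D_r^{\otimes j}$ is at most
\begin{equation}\label{drift}
\big(Ck\eta^{-1/2}+\tau^{-1}+Ck^2\eta^{-3/4}\big)D_r^{\otimes j}\le2\tau^{-1}D_r^{\otimes j}.
\end{equation}
Its martingale coefficients, conjugated by $(D_r^{-1/2})^{\otimes j}$, have squares summing to at most $Ck^2\eta^{-1}$.

\emph{Step 2: degree $k$ at time $\tau$.} Let $X'$ be the centered image of $\nu_\tau$ under $D_\tau^{-1/2}$, with covariance $A'<I$ and Fisher information $J'$. We show that
\begin{equation}\label{top}
c_k(X')\le\omega_k/12 .
\end{equation}
Let $Y$ be the sum of $X'$ and an independent centered Gaussian of covariance $I-A'$. By \eqref{sum}, it suffices to bound $c_k(Y)$.

The vector $X'$ is $(\tau/k)$-log-concave. So $Y$ is isotropic, regular and $a$-log-concave, with $a=\frac12\eta^{4/5}k^{-4}$. By \eqref{Bfacts} and the matrix form of Stam's inequality \cite{Zam98},
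$$J_Y^{-1}\ge J'^{-1}+I-A'\ge(1-\eta)I .$$
If $k\le\eta^{-1/40}$, then $a\ge\frac12\eta^{9/10}\ge2C_0\eta$. Lemma \ref{lem_curved} then gives \eqref{top}.

If $k>\eta^{-1/40}$, then $k$ is large and $a\ge\frac12k^{-36}$. Let $m=\lceil\sqrt k\,\rceil$. The induction hypothesis and \eqref{sum} give $c_{m+1}(Y)\le C\theta_{m+1}^{m+1}$. So Lemma \ref{lem_chain}(i) applies with $\rho=\theta_{m+1}k^{40/m}<1$, and
$$c_k(Y)\le\|\sT^{k-1}\|_{op}\le\theta_{m+1}^k\,e^{C\sqrt k\log k}\le\theta_k^k\,e^{C\sqrt k\log k-k^{7/8}/2}\le\omega_k/12 .$$

\emph{Step 3: lower degrees.} Let $P=P_M$ be the Appell polynomial of $\nu$. Set
$$m_j(r)=\int\nabla^jP\,d\nu_r,\qquad\sigma_j=\sup_{r\le\tau}\big(\mathbf E|m_j(r)|_{D_r}^2\big)^{1/2}.$$
Since $m_k=M$, the bound \eqref{drift} gives $\sigma_k\le e|M|_{B(\nu)}$. For $j<k$, the process $m_j$ is a martingale starting from $0$. Write $dm_j=\sum_im_{j,i}\,dW^i$.

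Let $1\le j<k$. Bessel's inequality, the expansion \eqref{taylor} under $\nu_r$, and the induction hypothesis give
$$\sum_i|m_{j,i}|_{D_r}^2\le\int|\nabla^jP-m_j|_{D_r}^2\,d\nu_r\le\Big(\sum_{l>j}\omega_{l-j}|m_l|_{D_r}\Big)^2 .$$
The expectation of the right side is at most $w_j^2$, where $w_j=\sum_{l>j}\omega_{l-j}\sigma_l$. By It\^o's formula and Step 1, the function $\phi(r)=\mathbf E|m_j(r)|_{D_r}^2$ satisfies
$$\phi'\le\frac2\tau\phi+Ck\eta^{-1/2}w_j\sqrt\phi+w_j^2\le\frac3\tau\phi+\Big(1+\frac{Ck^2\tau}\eta\Big)w_j^2 .$$
Since $\phi(0)=0$, we get $\sigma_j\le\epsilon w_j$ with $\epsilon=C\eta^{3/10}/k$.

Now $\omega_l\le K\theta_k^l$ for $l\le k$, so $\theta_k^j\sigma_j\le\epsilon K\sum_{l>j}\theta_k^l\sigma_l$. For $\eta$ small, downward induction on $j$ yields
$$\sum_{j=1}^{k-1}\omega_j\sigma_j\le\big((1+\epsilon K)^{k-1}-1\big)\omega_k\sigma_k\le\frac{\omega_k\sigma_k}{12}.$$
For $j=0$, Bessel's inequality gives $\mathbf E\,m_0(\tau)^2\le\int_0^\tau\mathbf E\Var_{\nu_r}(P)\,dr\le\tau\|P\|_2^2$.

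Finally, $\|P\|_2^2=\mathbf E\int P^2d\nu_\tau$. Expand $P$ under $\nu_\tau$ by \eqref{taylor}, and use \eqref{top} for the term of degree $k$:
$$\|P\|_2\le\sqrt\tau\,\|P\|_2+\frac{\omega_k\sigma_k}6\le\frac12\|P\|_2+\frac12\omega_k|M|_{B(\nu)} .$$
This closes the induction.
\end{proof}

\begin{prop}\label{prop_decay}
There are absolute constants $b_1>0$, $C$ and $\rho<1$ such that every isotropic regular measure with $J\le(1+b_1)I$ satisfies $\|\sT^k\|_{op}\le C\rho^k$ for all $k$.
\end{prop}

\begin{proof}
Fix $s\le1/2$ with $\theta<1-s$. Take $\eta$ from Proposition \ref{prop_loc} with $\Lambda=1/s$, and let $b_1=\eta s$. By Lemma \ref{lem_smooth}, that proposition applies to $\mu_s$, and $B(\mu_s)\le(1+s)I$. With \eqref{tiltsmooth}, we get $c_k(\mu)\le K(\theta/(1-s))^k$. Now apply Lemma \ref{lem_chain}(ii).
\end{proof}

\subsubsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm_CR}]
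We may assume that $\mu$ is isotropic. Indeed, $(1+b)^{-1}I\le A\le I$. So the map $A^{-1/2}$ does not decrease $C_P$, preserves the bound on $J$, and replaces $t$ by at least $t/(1+b)$. The last change affects the claimed bound by $O(b)$. We take $b$ small enough for Proposition \ref{prop_decay} to apply.

\emph{Step 1: the order of magnitude.} Let $v\in\cG_0$ with $\|v\|_2\le1$. In the notation \eqref{chain}, put
$$y_j=\langle(\sR-1)v_j,v_j\rangle=\alpha_{j+1}+p_j-\alpha_j .$$
The field $F=\sT v_{j+1}$ has centered gradient, so $|\sL^*F|\le|\E[F\otimes\zeta]|\le\sqrt b\,\|F\|_2$. Since $\sR v_j=F+\sL\sL^*v_j$, we obtain
\begin{equation}\label{step}
\alpha_j+2y_j\le\|\sR v_j\|_2^2\le\|\sT v_{j+1}\|_2^2+p_j+2\sqrt{bp_j}\,\|\sT v_{j+1}\|_2 .
\end{equation}
The first inequality here is just $\|(\sR-1)v_j\|_2^2\ge0$. Proposition \ref{prop_BK} gives $\|\sT v_{j+1}\|_2^2\le\alpha_{j+1}+y_{j+1}$, and therefore
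\begin{equation}\label{yj}
y_j\le y_{j+1}+10\sqrt{b\,p_j\alpha_{j+1}} .
\end{equation}
By Proposition \ref{prop_decay}, $\alpha_j$, $p_j$ and $y_j$ decay geometrically. Summing \eqref{yj} gives
\begin{equation}\label{ybound}
y_0-C\sqrt b\le y_j\le C\sqrt b\qquad\text{for all }j .
\end{equation}
Taking $j=0$ shows that $C_P\le1+C\sqrt b$. The same conclusions hold for every $\mu_s$.

\emph{Step 2: derivatives of order three and higher are negligible.} Let $f$ be a first eigenfunction with $\|f\|_2=1$, so that $\|\nabla f\|_2\le1$. Put $s=b^{1/3}$, and apply Step 1 to $v=f_s$ under $\mu_s$. By Lemma \ref{lem_smooth}, $\alpha_0\ge1-2s$ and
$$\langle\sR v,v\rangle\ge\|v\|_2^4/\|\nabla v\|_2^2\ge1-Cs .$$
So $y_j\ge-Cs$ for all $j$, by \eqref{ybound}.

For $j\ge1$, consider $u=\sR v_j\in\cG_j$. It satisfies $\nabla u=v_{j+1}+\sL^*v_j$, so $\|\nabla u\|_2^2=\alpha_j+y_j$. Also $\|u\|_2^2\ge\alpha_j+2y_j$. Hence
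$$\big\|\nabla\big(u-(-\cL)^{-1}u\big)\big\|_2^2\le\|\nabla u\|_2^2-\|u\|_2^2+(C_P(\mu_s)-1)\|u\|_2^2\le Cs .$$
Apply Lemma \ref{lem_sym}, with $\lambda=1$, to the vector fields obtained by freezing all indices of $u$ but one. Since $bs^{-2}=s$, this gives
$$p_{j+1}\le|\E[\nabla u\otimes x]|^2\le Cs\qquad(j\ge1).$$
Now use $\alpha_0=\alpha_N+\sum_{j<N}(p_j-y_j)$, with $N$ of order $\log(1/b)$ chosen so that $\alpha_N\le s$. We find $p_0+p_1\ge1-Cs\log(1/b)$.

By \eqref{tiltsmooth}, the same lower bound holds for $v=f$ under $\mu$. From now on, all quantities refer to this choice. By \eqref{ybound},
$$\alpha_2=1-p_0-p_1+y_0+y_1\le Cb^{1/3}\log(1/b).$$
Proposition \ref{prop_decay} gives $\alpha_{j+1}\le C\rho^{2j}\alpha_2$ for $j\ge1$. Summing \eqref{yj} over $j\ge1$, we conclude that
$$y_1\le C\sqrt{b\alpha_2}\le Cb^{2/3}\sqrt{\log(1/b)} .$$

\emph{Step 3: the constant.} We have $\sR f=C_Pf$ and $p_0+\alpha_1=C_P$. Bound the concave function $r/(1+tr)$ by its tangent at $r=1$. Proposition \ref{prop_BK} then gives
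$$\|\sT v_1\|_2^2\le(1-\bar t)\alpha_1+\max(y_1,0).$$
Also $\|\sT v_1\|_2\le(1+C\sqrt b)\sqrt{\alpha_1}$ by Step 1. So \eqref{step} with $j=0$ yields
$$C_P^2\le p_0+2\sqrt{b\,p_0\alpha_1}+(1-\bar t)\alpha_1+Cb^{2/3}\sqrt{\log(1/b)} .$$
The first three terms are a quadratic form in the vector $(\sqrt{p_0},\sqrt{\alpha_1})$, whose squared length is $C_P$. The largest eigenvalue of this form is $1+\frac12(\sqrt{\bar t^{\,2}+4b}-\bar t)$. Dividing by $C_P\ge1$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm_opt}}

We use Theorem \ref{thm_expl} when the curvature dominates, and Theorem \ref{thm_CR} otherwise.

\begin{proof}
Equation \eqref{phi} can be written as
\begin{equation}\label{phi2}
\varphi\big(\varphi+t(1+\varphi+\kappa)\big)=\kappa(1-t).
\end{equation}
Hence $\varphi\le\sqrt\kappa\le1$, and then $\varphi\ge\kappa(1-t)/(\sqrt\kappa+3t)$. This proves the lower bound.

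For $t>0$, Theorem \ref{thm_expl}(i) gives
\begin{equation}\label{Phi2}
t\,\Phi\,(1+\Phi+\kappa)\le\kappa(1-t).
\end{equation}
This proves the upper bound when $t\ge\min(\sqrt\kappa,1/2)$. If $t\le1/2$, then $\kappa$ is comparable to $\min(b,1)$. So Theorem \ref{thm_CR} and the bound $\Phi\le24$ give $\Phi\le C\sqrt\kappa$, which covers the remaining case.

For the limit, compare \eqref{phi2} with \eqref{Phi2} and use $\Phi\ge\varphi$. For $t>0$,
$$1\le\frac\Phi\varphi\le1+\frac\varphi t\le1+\frac{\kappa(1-t)}{t^2}\le1+\frac{\min(b,1-t)}{t^2}.$$
This tends to $1$ if $t\to1$, or if $b\to0$ with $t\ge b^{9/20}$. It remains to treat $b\to0$ with $t\le b^{9/20}$. There $\kappa(1-t)\sim b$, and \eqref{phi2} gives
$$\varphi\sim\frac{2b}{\sqrt{t^2+4b}+t}\ge cb^{11/20}.$$
The main term in Theorem \ref{thm_CR} is then asymptotic to $\varphi$, and the error term is $o(\varphi)$.
\end{proof}

\end{document}
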